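# Exponent 6/5: The Worst-Case Number of Gene Trees for Maximum Pseudo-likelihood Inference of Species Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sapoval et al. recently gave a sufficient sample size of order $N^3/f^2$ for estimating a species tree by maximum pseudo-likelihood, where $N$ is the number of taxa and $f\le1$ is a lower bound on the internal branch lengths. We determine, up to logarithmic factors, how far this can be improved. For error-free rooted gene trees and exact maximization, with no upper limit on branch lengths, the worst-case requirement is
$$\frac{N}{f^2}+\frac{N^{6/5}}{f^{8/5}}.$$
For fixed $f$, the exponent of $N$ is therefore $6/5$. The lower bound comes from an explicit family of species trees on which the absence of a rare gene tree pattern flattens the pseudo-likelihood, so that noise breaks a well-supported cherry. The upper bound holds for every binary species tree. Under exponential branch length priors, the same family also misleads the pseudo-likelihood-based posterior when $1/f$ is at most polynomial in $N$.

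**Keywords:** phylogenomics · pseudo-likelihood · multispecies coalescent · sample complexity.

## 1 Introduction

Gene trees can disagree with their species tree because of incomplete lineage sorting, which is modeled by the multispecies coalescent (MSC). The likelihood of a gene tree topology under the MSC is expensive to compute. Liu et al. [4] replaced it with a product over rooted triples, giving the estimator known as MP-EST. Sapoval et al. [7] used this pseudo-likelihood for Bayesian inference. Their Theorem 1 also gives an explicit error bound for its maximizer, under which $O(N^3/f^2)$ gene trees suffice.

Some methods need much less data. Shekhar et al. [8] showed that exact ASTRAL needs order $f^{-2}\log N$ gene trees for small $f$. The same order suffices for assembling the most frequent rooted triples, as in $R^*$ consensus [1]. Roch [6] proved that internode distances can have variance linear in $N$, and noted that this does not by itself bound the sample complexity. In distance-based phylogenetics, least-squares minimum evolution is known to tolerate less error as taxa are added [5], and Gascuel and Steel [2] studied tolerance to random error. We know of no published matching bounds for maximum pseudo-likelihood.

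This work has two main results. We first construct species trees that require order $N/f^2+N^{6/5}/f^{8/5}$ gene trees. We then prove that no species tree requires more, up to logarithmic factors. Thus the cubic bound can be lowered by a factor of nearly $N^{9/5}$, but it cannot be made linear. We also derive a consequence for the posterior distribution.

Our construction uses long branches to make a clade behave as one lineage, as in [6,8]. The upper bound uses the maximum principle and truncated test functions familiar from elliptic equations, together with a weighted form of Zykov's symmetrization [9].

## 2 Methods and Theoretical Results

### 2.1 The rooted-triple pseudo-likelihood

For $0<f\le1$, let $\mathcal S(N,f)$ be the set of rooted binary species trees on $N$ taxa whose internal branches have finite length at least $f$, in coalescent units. We observe a collection $G$ of $M$ independent rooted gene tree topologies from the MSC on $S_0\in\mathcal S(N,f)$, with one lineage per taxon.

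For a candidate tree $T$ and a set $t$ of three taxa, let $\ell_t(T)$ be the internal length of the rooted triple that $T$ induces on $t$. It is the sum of the branch lengths along a path of $T$. Under $T$, a gene tree displays this triple with probability $1-\frac23e^{-\ell_t(T)}$, and each alternative with probability $\frac13e^{-\ell_t(T)}$.

Let $x_t(T)$ be the fraction of gene trees that agree with $T$ on $t$. Up to a factor independent of $T$, the pseudo-likelihood is $e^{-MF(T)}$, where
$$F(T)=\sum_tF_t,\qquad F_t=\log3+\ell_t(T)-x_t(T)\,\theta(\ell_t(T)),\qquad \theta(\ell)=\log(3e^\ell-2).\tag{1}$$
Each $F_t$ is nonnegative. A *maximum pseudo-likelihood tree* minimizes $F$ over rooted binary topologies and internal lengths in $[0,\infty]$.

Let $M^*(N,f)$ be the least $M_0$ such that, for all $M\ge M_0$ and $S_0\in\mathcal S(N,f)$, with probability at least $1/2$ every maximum pseudo-likelihood tree has the topology of $S_0$.

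### 2.2 The pseudo-likelihood-based posterior

As in [7], the posterior $\Pi(\cdot\mid G)$ is proportional to the prior times $e^{-MF}$. We take the prior to be uniform on topologies, with independent exponential internal lengths of mean one.

### 2.3 Theoretical results

All proofs are in Appendix A. Write
$$\mathcal M(N,f)=N/f^2+N^{6/5}/f^{8/5}.$$

**Theorem 1 (Lower bound).** *There are absolute constants $c_0,C_0,N_0>0$ with the following property. Let $N\ge N_0$, $0<f\le1$ and $C_0N\le M\le c_0\mathcal M(N,f)$. There is a tree $S_0\in\mathcal S(N,f)$, depending on $M$ and with internal lengths $O(\log M)$, such that the following holds with probability at least $0.9$. Some tree with an incorrect topology exceeds every tree with the correct topology by at least $c_0N^2$ in log-pseudo-likelihood.*

**Theorem 2 (Upper bound).** *There is an absolute constant $C$ with the following property. Let $N\ge3$, $0<f\le1$, $0<\delta<1$ and $S_0\in\mathcal S(N,f)$. If*
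$$M\ge C\left(\frac{N\log N}{f^2}+\frac{N^{6/5}}{f^{8/5}}\right)\log\frac N\delta,$$
*then with probability at least $1-\delta$ every maximum pseudo-likelihood tree has the topology of $S_0$.*

**Corollary 1 (Sample complexity).** *There are absolute constants $c,C>0$ such that, for all sufficiently large $N$ and all $0<f\le1$,*
$$c\,\mathcal M(N,f)\le M^*(N,f)\le C\,\mathcal M(N,f)\log^2N.$$

*Remark 1.* The two terms of $\mathcal M$ are equal at $f=N^{-1/2}$, and the second dominates for larger $f$. For fixed $f$, the bounds in Theorems 1 and 2 differ by a single factor of $\log N$.

*Remark 2.* The proof of Theorem 1 in [7] treats the estimate as correct whenever every most frequent triple is correct. This is valid if each triple has its own free length. It fails when triple lengths are sums of branch lengths, as in MP-EST and in the sampler of [7]. Indeed, by Hoeffding's inequality [3], all most frequent triples are correct with probability at least $1-N^3e^{-Mf^2/8}$. This tends to one at $M=\lfloor c_0\mathcal M\rfloor$, where our Theorem 1 applies. Our upper bound does not use that step.

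**Corollary 2 (Failure of the posterior).** *On the event in Theorem 1, the posterior probability of the correct topology is at most $\exp(-c_0N^2+CN\log M)$, where $C$ is an absolute constant.*

## 3 The Extremal Species Trees

### 3.1 Construction

Let $n=\lfloor(N-2)/3\rfloor$ and $n'=N-2-2n$. Take clades $A_1,A_2$ with $n$ taxa each, a clade $O$ with $n'$ taxa, and two further taxa $j,j'$. Set
$$S_0=\Big(\big((A_1,A_2){:}\,x,\ (j,j'){:}\,f\big){:}\,y,\ O\Big),\tag{2}$$
where
$$K=\max\Big\{1,\frac N{20\sqrt M}\Big\},\qquad e^{-y}=\frac KN,\qquad e^{-x}=\frac{2n'}n\cdot\frac KN.$$
The internal branches inside or directly above $A_1,A_2,O$ are called *long* and have length $\log(100MN)$.

### 3.2 The source of the exponent

This subsection is informal. Suppose that $K$ is large, and put $\xi=\sqrt{N/M}$.

There are order $N^3$ triples of type $A_1A_2|O$, and typically no gene tree contradicts them. They pull the fitted values of $x$ and $y$ upward, until $e^{-x}$ and $e^{-y}$ fall from order $K/N$ to order $\sqrt K/N$.

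Now separate $j$ from $j'$ by attaching one at distance $s$ above their former attachment point and the other at distance $s$ below it. The first-order noise in $F$ depends on the true probabilities and has size $N\xi\sqrt K\,s$. The curvature depends on the fitted probabilities and contributes only $N\sqrt K\,s^2$. Taking $s$ of order $\xi$ gains order $N\xi^2\sqrt K$, while breaking the cherry costs order $Nf^2$. The incorrect tree wins when $N^{3/2}M^{-5/4}\gg f^2$, that is, when $M\ll N^{6/5}/f^{8/5}$.

## 4 Discussion

For fixed $f$, logarithmically many gene trees give triple counts that determine the species tree. Maximum pseudo-likelihood uses the same counts, yet its worst-case requirement is $N^{6/5+o(1)}$. The loss comes from fitting shared branch lengths to groups of triples of very different sizes. Corollary 2 shows that it also affects Bayesian topology estimates, in addition to the undercoverage of branch length intervals reported in [7].

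Our results are worst-case and asymptotic. The constants are not optimized, and we report no simulations. We have not removed the logarithmic gap in Corollary 1 or proved a matching upper bound for the posterior. The requirement for random birth–death species trees also remains to be determined.

## A Proofs of the Theoretical Results

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. Put
$$z_t=e^{-\ell_t(S_0)},\qquad o_t=\tfrac32\big(1-x_t(S_0)\big),\qquad k(z)=\big(1-\tfrac23z\big)^{-1}.$$
Thus $o_t$ is the empirical version of $z_t$, and $\theta'(\ell)=k(e^{-\ell})\in[1,3]$. For a correctly resolved triple of length $\ell$,
$$F_t'(\ell)=\tfrac23k(e^{-\ell})(o_t-e^{-\ell}),\qquad F_t''(\ell)=\tfrac23x_t(S_0)\,k(e^{-\ell})^2e^{-\ell}.\tag{3}$$
We use the standard bounds $\sum(\sqrt{p_i}-\sqrt{q_i})^2\le\mathrm{KL}(p\|q)\le\sum(p_i-q_i)^2/q_i$.

### A.1 Proofs of Theorem 1 and Corollary 2

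*Proof of Theorem 1.* Use the tree (2) and put $\xi=\sqrt{N/M}\le C_0^{-1/2}$. Since $K\le\sqrt N$, we have $x,y\ge1$ for large $N$.

**Step 1: the data.** Except with probability $0.01$, in every gene the two lineages entering each long branch coalesce there. By coupling, we may therefore treat the long branches as infinite. The data then reduce to MSC gene trees on five lineages $a_1,a_2,j,j',d$.

By Chebyshev's inequality, with probability at least $0.99$ each triple frequency on these lineages is within $O(\sqrt{p(1-p)/M})$ of its mean $p$. In particular, $|o_t-z_t|\lesssim\sqrt{z_t/M}$.

If $K=1$, then $M\ge N^2/400$, and this gives
$$o_{a_1a_2|d}\lesssim K/N^2.\tag{4}$$
If $K>1$, then $o_{a_1a_2|d}=0$ except with probability $2MK^2/N^2=0.005$, so (4) again holds.

Let $I_t$ indicate that a gene tree contradicts $t$, and define
$$Z=n^2(I_{a_1a_2|j}-I_{a_1a_2|j'})-nn'\sum_{i=1}^2(I_{a_ij|d}-I_{a_ij'|d}).$$
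By symmetry, $\mathbb EZ=0$. Also $|Z|\lesssim N^2$.

The gene tree $((((a_1,j),a_2),j'),d)$ has $Z=n^2$. Its probability is $\gtrsim K/N$, since it arises when no coalescence occurs on the branches of lengths $x$ and $f$, and the four lineages then coalesce in the stated order on the branch of length $y$. Hence $\operatorname{Var}Z\gtrsim N^3K$, and the Berry–Esseen error for the sample mean $\bar Z$ is $O(\xi)$. For large $C_0$, with probability at least $0.95$,
$$|\bar Z|\gtrsim N\xi\sqrt K.\tag{5}$$
All these events hold together with probability at least $0.9$. Assume that they do.

**Step 2: the best fit on the correct topology.** Triples with at least two taxa in one of $A_1,A_2,O$ have zero cost when the long branches are fitted as infinite. No other triple involves those branches. Let $\hat x,\hat y,\hat f$ be the optimal remaining lengths, and put $X=e^{-\hat x}$ and $Y=e^{-\hat y}$. The other triples are as follows.

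| Triples | Number | Fitted $e^{-\ell}$ |
|---|---|---|
| $A_1A_2\vert j$ and $A_1A_2\vert j'$ | $2n^2$ | $X$ |
| $A_1A_2\vert O$ | $n^2n'$ | $XY$ |
| $A_ij\vert O$ and $A_ij'\vert O$ | $4nn'$ | $Y$ |
| $jj'\vert A_i$ | $2n$ | $e^{-\hat f}$ |
| $jj'\vert O$ | $n'$ | $Ye^{-\hat f}$ |

The three lengths are finite because $o_t>0$ in rows 1, 3 and 4. The derivatives of $F$ in $\hat x$ and $\hat y$ are nonnegative. By (3) and (4),
$$X,Y\lesssim K/N,\qquad XY\lesssim K/N^2.$$
In particular $\hat x,\hat y>1$, so the derivative along $(\hat x+s,\hat y-s)$ vanishes. We have $2n^2e^{-x}=4nn'e^{-y}$ and $k(X),k(Y)=1+O(K/N)$. Therefore
$$|2n^2X-4nn'Y|\lesssim N\xi\sqrt K+K^2\lesssim N\sqrt K.$$
Together with the bound on $XY$, this gives
$$X,Y\lesssim\sqrt K/N.\tag{6}$$

The sum over triples of the binary KL divergences from the observed to the fitted concordance probabilities is at most its value at the true lengths, which is $O(N^3/M)$. Row 3 then gives $|\sqrt Y-e^{-y/2}|\lesssim\xi$. Thus, for $0\le s\le\xi$,
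$$(Ye^s-o_{jj'|d})_+\lesssim\sqrt Y(\xi+f).\tag{7}$$
If $\hat f>0$, its derivative vanishes, and (7) gives $e^{-\hat f}\ge e^{-f}-O(M^{-1/2}+\sqrt Y(\xi+f))$. In either case, $\hat f\lesssim\xi+f$.

**Step 3: a better tree.** Remove the cherry $(j,j')$. Attach its two taxa separately to the path from $(A_1,A_2)$ to the root, at distance $s\le\xi$ above and below the former attachment point. The five rows change as follows.

- Row 2 is unchanged.
- In rows 1 and 3, the first-order change is $\pm s(\bar Z+O(\xi K))$. The sign depends on which taxon is placed higher, and we choose the negative change. By (3) and (6), the remainder is $O(N\sqrt Ks^2)$.
- In row 4, each cost increases by at most the KL divergence from the data to the new fit. The total is $O(N(f^2+s^2+1/M))$.
- In row 5, the length changes from $\hat y+\hat f$ to $\hat y-s$. By (3) and (7), the increase is $O(N\sqrt Y(\xi+f)^2)$.

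Take $s$ to be a small constant multiple of $\xi$. By (5), for large $N$ the total change is at most $N(-c_1\xi^2\sqrt K+C_1f^2)$, with absolute $c_1,C_1>0$. Moreover,
$$\xi^2\sqrt K\asymp N/M+N^{3/2}/M^{5/4}.$$
For small $c_0$, the condition $M\le c_0\mathcal M$ makes the change at most $-\frac12c_1N\xi^2$. Multiplying by $M$ proves the theorem. ∎

*Proof of Corollary 2.* Start from the incorrect tree just constructed. Cap its lengths at $\log(MN^3)$, and then increase each by any amount in $[0,1/(MN^4)]$. Since $-2e^{-\ell}\le\partial F_t/\partial\ell\le1$, this increases $MF$ by $O(1)$. The resulting set has prior mass $e^{-O(N\log M)}$. Comparing its posterior mass with that of the correct topology proves the claim. ∎

### A.2 A deterministic form of Theorem 2

**Proposition 1.** *There is an absolute constant $\varepsilon>0$ with the following property. Let $\eta>0$, $\xi=\eta\sqrt N$ and $\kappa=\eta N$ satisfy*
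$$\xi\big(\sqrt{\log N}+\kappa^{1/4}\big)\le\varepsilon f.\tag{8}$$
*Suppose that the frequency $x$ and probability $p$ of every resolution of every triple satisfy $|\sqrt x-\sqrt p|\le\eta$. Then every minimizer of $F$ has the topology of $S_0$.*

The Chernoff–Hoeffding bound [3] states that $\mathbb P(\mathrm{KL}(x\|p)\ge\eta^2)\le2e^{-M\eta^2}$ for a binomial frequency. Hence the hypothesis on the data fails with probability at most $N^3e^{-M\eta^2}$. Condition (8) holds when $\eta^{-2}$ is a large constant multiple of $N\log N/f^2+N^{6/5}/f^{8/5}$. Thus Proposition 1 implies Theorem 2, and Corollary 1 follows from the two theorems.

The rest of the appendix proves Proposition 1. The constant $\varepsilon$ is chosen last, and no implied constant depends on it.

**Notation.** Nodes are those of $S_0$ and are identified with their clades. An internal node $u$ has a *heavy* child $A_u$ and a *light* child $B_u$, of sizes $a_u\ge b_u$, with ties broken arbitrarily. Put $n_u=a_u+b_u$ and $m_u=a_ub_u\ge n_u/2$. A *heavy path* is a maximal path that always descends to the heavy child.

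If $S_0$ resolves $t$ as $ij|d$, we call $\{i,j\}$ the *cherry* of $t$. Let $u_t$ and $v_t$ be the most recent common ancestors (MRCAs) of the cherry and of $t$. The *leading leaf* of a pair is its member in the heavy child of its MRCA.

For $u$ at or below $v$, let $z(u,v)=e^{-\operatorname{dist}(u,v)}$. As an argument, a leaf pair $\pi$ stands for its MRCA, and a leaf $d\notin u$ stands for its MRCA with $u$. Put $\beta=1-z$, so that $\beta\ge f/2$ on every nontrivial path. Define
$$Q_u=\sum_{d\notin u}z(u,d),\qquad P_u=\sum_{\pi\subset u}z(\pi,u),\qquad K_u=Q_u+P_u/n_u\ge b_u/2.$$

Until the end of Section A.6, assume that $F$ has a stationary point with finite positive lengths on the true topology. Hats denote quantities computed from these lengths. For any path, put $k=k(\hat z)$ and $\gamma=\frac23k(z-\hat z)$. Then
$$\lambda_t:=F_t'(\hat\ell_t)=\gamma_t+\nu_t,\qquad \nu_t=\tfrac23k_t(o_t-z_t),\qquad|\nu_t|\lesssim\eta\sqrt{z_t}+\eta^2.$$
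Stationarity means that
$$\sum_t\lambda_t\big(\phi(u_t)-\phi(v_t)\big)=0\quad\text{for every function $\phi$ on the internal nodes.}\tag{9}$$
Let $A,B$ be the children of $u$, in either order, and let $i\in A$, $j\in B$. Since $\sum_{\pi\subset A}z(\pi,u)/|A|\le2P_u/n_u$, Cauchy–Schwarz gives
$$\sum_{d\notin u}|\nu_{ij|d}|+\frac1{|A|}\sum_{\pi\subset A}|\nu_{\pi|j}|\lesssim\xi\sqrt{K_u}.\tag{10}$$

### A.3 Accuracy of the fit on the true topology

Choose positive numbers $Y_u$ such that $\hat z(u,v)=z(u,v)Y_v/Y_u$. Let $V$ be a nonroot internal node. Call weights $(k_d)_{d\notin V}$ *admissible* if they lie in $[1,9]$, depend only on the MRCA of $d$ and $V$, and do not increase toward the root. Let $I(V)$ be the interval of all averages
$$\frac{\sum_{d\notin V}k_dz(V,d)Y_d}{\sum_{d\notin V}k_dz(V,d)}$$
with admissible weights. The ratio of its endpoints is at most $81$.

Keep the $k_t$ fixed. Let $Y^V$ agree with $Y$ outside the subtree $V$ and minimize
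$$\sum_{t:\,u_t\subseteq V}k_t\big(z^V_t-z_t\log z^V_t\big),\qquad z^V_t=z_tY^V_{v_t}/Y^V_{u_t}.$$
This function is coercive in the free values of $\log Y^V$, so a minimizer exists. Put $R_w=Y^V_w/Y_w$ and $R_t=R_{u_t}/R_{v_t}=\hat z_t/z^V_t$.

**Lemma 1.** *The values of $Y^V$ in the subtree $V$ lie in $I(V)$. For each $r>0$,*
$$\sum_{t:\,u_t\subseteq V,\ R_{v_t}=r}z_t\big(\sqrt{R_t}-1\big)^2\lesssim\xi^2n_V^2.\tag{11}$$
*In particular, $|\sqrt{R_V}-1|\sqrt{Q_V}\lesssim\xi\sqrt{n_V}$.*

*Proof.* At each internal node $w\subseteq V$,
$$\sum_{u_t=w}k_t(z^V_t-z_t)=\sum_{v_t=w}k_t(z^V_t-z_t).\tag{12}$$
Suppose $w$ maximizes $Y^V$ in the subtree. The right side is nonnegative, and the terms on the left with $v_t\subseteq V$ are nonpositive. The remaining terms show that $Y^V_w$ is at most an admissible average. The minimum is treated in the same way. We call this argument the maximum principle.

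Let $\phi(w)$ be $\log(R_w/r)$ clipped to $[-1,1]$, shifted by a constant so that it vanishes outside the subtree. Put $\nabla\phi_t=\phi(u_t)-\phi(v_t)$. By (9) and (12),
$$\sum_tk_tz^V_t(R_t-1)\nabla\phi_t=\tfrac32\sum_t\nu_t\nabla\phi_t.$$
Each term on the left is nonnegative. By the maximum principle, we may replace $z_t^V$ by $z_t$ up to a constant factor. This holds termwise when $v_t\subseteq V$, and otherwise after summing over $d\notin V$ for each cherry.

Thus the left side is $\gtrsim\Sigma:=\sum_tz_t|R_t-1||\nabla\phi_t|$. At most $Nn_V^2$ triples contribute, and $|\nabla\phi_t|\lesssim\min(1,|R_t-1|)$. Cauchy–Schwarz gives $\Sigma\lesssim\xi n_V\sqrt\Sigma+\xi^2n_V^2$, so $\Sigma\lesssim\xi^2n_V^2$.

If $R_{v_t}=r$, then $|\nabla\phi_t|=\min(1,|\log R_t|)$, so $|R_t-1||\nabla\phi_t|\gtrsim(\sqrt{R_t}-1)^2$. This proves (11). For the last claim, take $r=1$, keep the triples with $u_t=V$, and use $m_V\ge n_V/2$. ∎

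**Lemma 2.** *Let $A$ be an internal node of size $a$ with parent $v$. For any admissible weights,*
$$\sum_{\pi\subset A}\Big(\sqrt{\hat z(\pi,v)}-\sqrt{z(\pi,v)}\Big)^2\lesssim\xi^2a^2,\tag{13}$$
$$\Big|\sum_{d\notin A}k_d\big(\hat z(A,d)-z(A,d)\big)\Big|\lesssim\xi Q_A+\xi\sqrt{aQ_A}+\xi^2a.\tag{14}$$

*Proof.* Let $v_0=A,v_1=v,\dots,v_r$ be the path to the root. Write $n_l,Q_l$ for the quantities at $v_l$, and put
$$c_l=n_l-n_{l-1},\qquad z_l=z(v_1,v_l),\qquad\Gamma_l=\sum_{l'\ge l}c_{l'}z_{l'}=z_l(c_l+Q_l).$$
Fix $0\le J<r$ and let $Y'=Y^{v_J}$. Let $I_l$ be the interval $I(v_{l-1})$ computed from $Y'$, and put $\omega_l=\max I_l/\min I_l-1$. Then $\omega_l\le80$ and $\omega_r=0$.

For $1\le l<r$ there is a point $Y^*_l=\tau_lY'_{v_l}$ in $I_{l+1}$ as follows. If $l\le J$, the maximum principle allows $\tau_l=1$. If $l>J$, Lemma 1 provides $\tau_l$ with $|\sqrt{\tau_l}-1|\sqrt{Q_l}\lesssim\xi\sqrt{n_l}$.

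Every element of $I_l$ has the form
$$\frac{c_lY^*_l/\tau_l+Q'y}{c_l+Q'},\qquad y\in I_{l+1},\quad Q_l/9\le Q'\le Q_l.\tag{15}$$
If $\tau_l=1$, these elements lie in the interval obtained by contracting $I_{l+1}$ about $Y_l^*$ by the factor $Q_l/(c_l+Q_l)=\Gamma_{l+1}/\Gamma_l$. Hence $\Gamma_l\omega_l\le\Gamma_{l+1}\omega_{l+1}$.

For $l>J$, suppose that $\sigma_l=\xi\sqrt{n_l/(c_l+Q_l)}$ is below a small absolute constant. Then $|\tau_l-1|Q_l\lesssim\sigma_l(c_l+Q_l)$. If $Q_l>c_l$, expression (15) is within a factor $1+O(\sigma_lc_l/(c_l+Q_l))$ of its value at $\tau_l=1$. If $Q_l\le c_l$, the same is true after multiplying (15) by $\tau_l$, which does not affect $\omega_l$. In both cases,
$$\Gamma_l\omega_l\le\Gamma_{l+1}\omega_{l+1}+O\Big(\xi(\Gamma_l-\Gamma_{l+1})\sqrt{n_lz_l/\Gamma_l}\Big).$$

Suppose that $n_lz_l\le H$ for $J<l<r$. Let $l_0$ be the first such index at which $\sigma_l$ is not small, or $r$ if there is none. Then $\Gamma_{l_0}\omega_{l_0}\lesssim\xi^2H$. Since $\sum_l(\Gamma_l-\Gamma_{l+1})/\sqrt{\Gamma_l}\le2\sqrt{\Gamma_1}$, we obtain
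$$\Gamma_l\omega_l\lesssim\xi\sqrt{H\Gamma_1}+\xi^2H\qquad(l\le l_0).\tag{16}$$

For (14), take $J=0$ and $H=a+\Gamma_1$. Lemma 1 at $A$ gives
$$\sum_dk_d\hat z(A,d)=R_A(1+O(\omega_1))\sum_dk_dz(A,d),\qquad |R_A-1|Q_A\lesssim\xi\sqrt{aQ_A}+\xi^2a.$$
Now apply (16) and $Q_A\le\Gamma_1$.

For (13), take the largest $J<r$ with $n_J\le2a$. We may use $H=2\Gamma_1$. If $r>1$, then either $\tau_1=1$ or $\sigma_1\lesssim\xi$. Thus $l_0\ge2$ and $\Gamma_2\omega_2\lesssim\xi\Gamma_1$. By (15), every element of $I_1$ is $(1+O(\xi))Y'_v$. This is also true if $r=1$.

The values of $Y'$ in $A$ lie in $I_1$ by the maximum principle. Hence $z_t^{v_J}=(1+O(\xi))z_t$ whenever $u_t\subseteq A$ and $v_t=v$. Applying (11) to $V=v_J$ at the level $R_v$ proves (13). ∎

In particular, at every internal node,
$$\hat Q_u+\xi^2n_u\asymp Q_u+\xi^2n_u,\qquad\hat P_u+\xi^2n_u^2\asymp P_u+\xi^2n_u^2.\tag{17}$$

For an internal edge $e$ from $u$ to its parent $p$, let $c=n_p-n_u$ and $K_e=c+Q_p+P_u/n_u$. Note that $K_u,K_p\lesssim K_e$. Call $e$ *compressed* if $\hat\beta_e<\frac34\beta_e$.

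**Lemma 3.** *(a) Every internal edge satisfies*
$$c\gamma_e+\sum_{d\notin p}\big(\gamma(u,d)-\gamma(p,d)\big)+\frac1{n_u}\sum_{\pi\subset u}\big(\gamma(\pi,p)-\gamma(\pi,u)\big)=O(\xi K_e).\tag{18}$$
*(b) We have $\hat\beta_e\hat K_e\asymp\beta_eK_e$, so $\hat\beta_e\gtrsim f/N$. If $e$ is compressed, then $K_e+\hat K_e\lesssim\xi^2n_p$.*

*(c) Every internal node satisfies $K_u\lesssim(1+\sqrt\kappa)\hat K_u$.*

*Proof.* (a) Apply (9) to the indicator of an internal node $y$ and divide by $m_y$. By (10),
$$\sum_{d\notin y}\gamma(y,d)-\frac1{a_y}\sum_{\pi\subset A_y}\gamma(\pi,y)-\frac1{b_y}\sum_{\pi\subset B_y}\gamma(\pi,y)=O(\xi K_y).\tag{19}$$
By (13), $\sum_{\pi\subset A}|\gamma(\pi,y)|\lesssim\xi|A|^2$ for either child $A$. We can therefore replace both denominators by $n_y$, at a cost of $O(\xi m_y/n_y)$. Since $\gamma$ vanishes on trivial paths,
$$\sum_{d\notin y}\gamma(y,d)-\frac1{n_y}\sum_{\pi\subset y}\gamma(\pi,y)=O(\xi K_y).\tag{20}$$
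Subtract (19) at $p$ from (20) at $u$. The sibling of $u$ contributes $O(\xi c)$, and (18) follows.

(b) Each term in (18) is the change in $\gamma$ when a path, possibly trivial, is extended by $e$. If the path has values $z,\hat z,k$ and its extension has weight $k'$, this change is
$$\tfrac23\Big(kk'\big(1-\tfrac23z\big)\hat z\,\hat\beta_e-k'z\,\beta_e\Big).$$
Let $\langle\cdot\rangle$ denote summation over these paths with the coefficients in (18). Then $\langle z\rangle=K_e$, $\langle\hat z\rangle=\hat K_e$, and
$$\hat\beta_e\big\langle kk'(1-\tfrac23z)\hat z\big\rangle=(1+O(\varepsilon))\,\beta_e\langle k'z\rangle.$$
This proves the first claim, since $K_e\ge1$ and $\hat K_e\lesssim N$.

The two bracketed sums differ by $\langle kk'(\hat z-z)\rangle$. The weights $kk'$ are admissible on the leaves outside $p$. By Lemma 2, the difference is $O(\xi K_e+\xi\sqrt{n_pK_e}+\xi^2n_p)$. Compression therefore forces $K_e\lesssim\xi^2n_p$, and (17) bounds $\hat K_e$.

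(c) Equation (20) gives $K_u\lesssim\hat K_u+\min(Q_u,P_u/n_u)$. This settles the root. For any other node, apply (9) to the indicator of the subtree $u$:
$$\sum_{\pi\subset u,\ d\notin u}o_{\pi|d}\le3\hat P_u\hat Q_u\le3n_u\hat K_u^2.$$
We have $o_t\ge\max\{0,z_t/2-O(\eta^2)\}$. Keeping only the pairs with MRCA $u$ gives $Q_u\lesssim\hat K_u^2$. Keeping all pairs gives $Q_uP_u/n_u\lesssim\hat K_u^2+\kappa^2$. Hence
$$K_u\lesssim\hat K_u+\min(\hat K_u^2,\kappa)\le(1+\sqrt\kappa)\hat K_u.\qquad∎$$

Part (c) limits the loss of curvature exploited in Section 3 and accounts for the exponent $6/5$.

### A.4 Comparison with an arbitrary tree

Fix a tree $T$ with finite nonnegative lengths. Let $h_{ij}$ be minus the distance from its root to the MRCA of $i,j$ in $T$. Define $\hat h$ in the same way from the stationary fit, and put $\Delta=h-\hat h$. For a true triple $t=ij|d$ with leading leaf $i$, define
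$$\ell_t=h_{id}-h_{ij},\qquad s_t=|h_{id}-h_{jd}|.$$
If $T$ resolves $t$ correctly, its length is $\ell_t$ and $s_t=0$. Otherwise its length is $s_t$, and $\ell_t\in\{-s_t,0\}$. We write $\ell^\pm=\max(\pm\ell,0)$.

Put $E_t(s)=s-z_t\theta(s)/3$, and define
$$G_t(\ell)=\begin{cases}\ell-(1-\frac23z_t)\theta(\ell),&\ell\ge0,\\ E_t(|\ell|)-\beta_t|\ell|/4,&\ell<0,\end{cases}\qquad B_t(\ell)=G_t(\ell)-G_t(\hat\ell_t)-\gamma_t(\ell-\hat\ell_t).$$
Note that $\gamma_t=G_t'(\hat\ell_t)$. Finally, let
$$D_t=B_t(\ell_t^+)+E_t(s_t),\qquad D=\sum_tD_t.$$

Let $\psi(s)=\min(s^2,|s|)$, which satisfies $\psi(s+s')\lesssim\psi(s)+\psi(s')$. For $\ell>0$ we have $G_t''(\ell)\gtrsim e^{-\ell}$. Hence $B_t(\ell)\gtrsim\hat z_t\psi(\ell-\hat\ell_t)$ for $\ell\ge0$, and $B_t(0)\gtrsim\hat\beta_t^2$. Also, $E_t(s)=\beta_ts+z_t(s-\theta(s)/3)\gtrsim\beta_ts+\psi(s)$. For any two pairs $\pi,\pi'\subset t$, it follows that
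$$D_t\gtrsim\hat z_t\psi(\Delta_\pi-\Delta_{\pi'})+\beta_ts_t+\psi(s_t)+\hat\beta_t^2\,\mathbf 1\{T\text{ resolves $t$ incorrectly}\}.\tag{21}$$
All frequencies are within $O(\eta)$ of their probabilities, so (1) gives
$$F(T)-\hat F=\sum_t(D_t+\gamma_t\ell_t^-)+\sum_t\lambda_t(\ell_t-\hat\ell_t)+O(\varepsilon)D.\tag{22}$$
Here the error for triple $t$ is $O(\eta)(B_t(\ell_t^+)+s_t)$.

We will use one further consequence of (21). For a clade $A$ and a leaf $d\notin A$, let $\mu_d$ be the mean of $h_{id}$ over $i\in A$. Then
$$|A|\sum_{i\in A}|h_{id}-\mu_d|\le\sum_{i,i'\in A}|h_{id}-h_{i'd}|\lesssim\frac1f\sum_{\pi\subset A}D_{\pi|d}.\tag{23}$$

**Lemma 4.** $\big|\sum_t\lambda_t(\ell_t-\hat\ell_t)\big|\lesssim\varepsilon D$.

*Proof.* Fix a node $u$ with children $A,B$ of sizes $a,b$, in either order. Let $D(u)$ be the sum of $D_t$ over the triples with $u_t=u$ or $v_t=u$. For $i\in A$ and $j\in B$, the coefficient of $\Delta_{ij}$ in the sum to be bounded is
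$$\rho^A_{ij}+\rho^B_{ij}-\sum_{d\notin u}\lambda_{ij|d}.$$
Here $\rho^A_{ij}$ sums $\lambda_{\pi|j}$ over the pairs $\pi\subset A$ with leading leaf $i$, and $\rho^B$ is symmetric. By (9), these coefficients sum to zero over $A\times B$. We may therefore replace $\Delta_{ij}$ by $h_{ij}-\bar h$, where $\bar h$ is the mean over $A\times B$.

The nodes $w$ with $i\in A_w$ satisfy $\sum_wb_w^2/m_w\le\sum_w\log_2(n_w/a_w)\le\log_2N$. By (13) and Cauchy–Schwarz,
$$|\rho^A_{ij}|\lesssim\xi a\sqrt{\log N}\le\varepsilon fa.$$
By (23), replacing $\rho^A_{ij}$ by its mean over $i$ costs $O(\varepsilon)D(u)$. Do the same for $\rho^B$. The $\gamma$ parts of the coefficients are now constant on $A\times B$ and contribute zero. By (10), what remains is at most a constant times
$$\xi\sqrt{K_u}\sum_{i,j}|h_{ij}-\bar h|\le\frac{\xi\sqrt{K_u}}a\sum_{i,i',j}|h_{ij}-h_{i'j}|+\frac{\xi\sqrt{K_u}}b\sum_{i,j,j'}|h_{ij}-h_{ij'}|.\tag{24}$$
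By symmetry it suffices to bound the last term, and we may assume $b\ge2$. Write $s=|h_{ij}-h_{ij'}|$.

If the edge above $B$ is compressed, Lemma 3(b) gives $a+Q_u\lesssim\xi^2n_u$, so $K_u\lesssim b$. The term is then $O(\varepsilon)D(u)$, because $fs\lesssim D_{jj'|i}$.

Otherwise $f^2\mathbf 1\{s>0\}\lesssim D_{jj'|i}$. Lemma 3(c) and (8) give
$$\xi\sqrt{K_u}\,s\lesssim\varepsilon f\sqrt{\hat K_u}\,s\lesssim\varepsilon\big(f^2\mathbf 1\{s>0\}+\hat K_u\psi(s)\big).$$
Now $\hat K_u\lesssim b+\hat Q_u+\frac1a\sum_{\pi\subset A}\hat z(\pi,u)$. For $d\notin u$ and $\pi=\{i_1,i_2\}\subset A$, (21) gives
$$\psi(s)\lesssim D_{jj'|i},\qquad\hat z(u,d)\psi(s)\lesssim D_{ij|d}+D_{ij'|d},$$
$$\hat z(\pi,u)\psi(s)\lesssim D_{ii_1|j}+D_{\pi|j}+D_{\pi|j'}+D_{ii_1|j'}.$$
The second inequality compares through $\Delta_{id}$. The third compares through $\Delta_{i_1j},\Delta_\pi,\Delta_{i_1j'}$, with terms having $i=i_1$ omitted. Summing gives $\frac{\hat K_u}b\sum_{i,j,j'}\psi(s)\lesssim D(u)$.

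Thus (24) is $O(\varepsilon)D(u)$. Since $\sum_uD(u)=2D$, the lemma follows. ∎

### A.5 Compressed paths

It remains to control the negative terms $\gamma_t\ell_t^-$ in (22). They can outweigh $D_t$ when a compressed path is put in the wrong order.

**Lemma 5.** $\sum_tB_t(\ell_t)\ge-O(\varepsilon)D$.

*Proof.* Each $B_t$ is $O(1)$-Lipschitz. Since $\gamma_t\ge-2\beta_t$, we have $B_t(\ell)\ge-2\ell^-$. Call $t$ *bad* if $\gamma_t<-\beta_t/2$. If $t$ is not bad, then $B_t\ge0$ everywhere.

We use the following counting fact. Suppose a path descends from $v$, and $y$ is its last node reached using only heavy children. Then
$$n_v-a_y\le\frac3{n_v}\sum_{w\text{ on the path}}m_w.\tag{25}$$
Indeed, at least $(n_v-a_y)n_v/2$ pairs in $v$ are not contained in $A_y$, and each node $w$ from $v$ to $y$ accounts for at most $m_w+b_w^2/2\le\frac32m_w$ of them.

**Step 1: locating the bad triples.** A bad triple has $\hat\beta_t<\frac34\beta_t$, so $\hat z_t>1/4$. Its path contains a compressed edge, because $r\mapsto1-\prod_e(1-r\beta_e)$ is concave on $[0,1]$. Let this edge join $u$ to its parent $p$, and put $v=v_t$. Then
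$$n_v-n_p\le4\hat Q_p,\qquad\hat Q_v\le4\hat Q_p,\qquad\hat P_v\le\hat P_u+n_v(n_v-n_u).$$
By Lemma 3(b), both $n_v-n_u$ and $\hat K_v$ are $O(\xi^2n_v)$.

The sum of $m_w$ on the path of $t$ is at most $4\hat P_v$. Applying (25) gives a node $y\ne v$ with
$$n_v-a_y\lesssim\xi^2n_v.\tag{26}$$
The cherry of $t$ lies in $y$ and has at least one leaf in $B_y$. Every node $w$ from $y$ to $v$ has $\hat P_w\le4\hat P_v$ and $\hat Q_w\le\hat Q_v+n_v-a_y$. Hence
$$\hat K_w\le C_2\xi^2n_w$$
for an absolute constant $C_2$. Call any internal node satisfying this inequality *thin*. By (17), a thin node also has $b_w,K_w\lesssim\xi^2n_w$.

**Step 2: windows.** Choose $U$ uniformly in $[0,1]$. Cut each maximal run of thin nodes on a heavy path wherever $\lfloor\xi^{-1}\log n_u+U\rfloor$ changes. Call the pieces *windows*. For a window $W$, let $A_W$ be the heavy child of its lowest node, let $a_W=|A_W|$, and let $J_W=\bigcup_{u\in W}B_u$. Then $|J_W|\lesssim\xi a_W$.

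A pair is *minor for $W$* if it is contained in $J_{W'}$ for a window $W'$ on the same heavy path, possibly $W$ itself. Within a node $u\in W$, each leaf is in $O(\xi a_W)$ minor pairs. Also,
$$\sum_{\text{minor }\pi\subset u}z(\pi,u)\lesssim\xi P_u,\qquad\sum_{\text{minor }\pi\subset u}\hat z(\pi,u)\lesssim\xi\hat P_u.\tag{27}$$
To see this, assign each minor pair to the lowest node $y$ of the heavy path that contains it. Only $O(\xi m_y)$ pairs are assigned to $y$.

Call $t$ *lower-linked* to $W$ if $u_t\in W$ and its cherry is not minor for $W$. Call it *upper-linked* to $W$ if $v_t\in W$ and its cherry is not minor for $W$. It is *linked* if either holds for some window. By Step 1, there are two kinds of bad triple.

- Its cherry is minor for the window of $v_t$. Such a triple is not linked: if $u_t$ were a thin node inside $B_y$, then $\hat z_t\le\hat Q_{u_t}/a_y\lesssim\xi^2$, a contradiction. By (23) and the bound on minor pairs per leaf, these triples contribute at least $-O(\varepsilon)D$ in total.
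- It is both lower-linked and upper-linked. By (26), the two windows are equal or consecutive in one run.

It remains to bound the sum over linked triples.

**Step 3: one variable per thin node.** Suppose $t$ is upper-linked to $W$ and $u_t\subseteq A_W$. Let $w^+$ be the top node of the window of $u_t$, or $u_t$ itself if it is not thin. If both $z$ and $\hat z$ from $w^+$ to the lowest node of $W$ are at most $\xi$, call $t$ *clipped*. For a clipped triple, replace $G_t$ on $(-\infty,\log(1/\xi)]$ by its tangent at $\log(1/\xi)$.

Write $\tilde G_t,\tilde B_t$ for the resulting functions, which are unchanged on unclipped triples. On a clipped triple, $0\le\tilde B_t\le B_t$ and $\tilde B_t$ is $O(\xi)$-Lipschitz. With the clipping status held fixed, $\theta'\ge1$ gives
$$\partial\tilde G_t'(\ell)/\partial z_t\ge1/12\qquad(\ell\ne0).\tag{28}$$

Independently choose uniform leaves $i_W\in A_W$ for each window and $j_u\in B_u$ for each thin node. Let $g$ be a real function on the thin nodes. Give each linked triple $t=ij|d$, with $i$ leading, two values.

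- Its lower value is $g(u_t)$ if it is lower-linked, and $h_{ij}$ otherwise.
- Its upper value is $g(v_t)$ if it is upper-linked, and otherwise $h_{i_Wd}$, where $u_t\in W$.

Let $\Psi(g)$ be the sum of $\tilde B_t(\text{upper value}-\text{lower value})$ over linked triples. Put $g_0(u)=h_{i_Wj_u}$ for $u\in W$. We claim that, for fixed $U$,
$$\mathbb E\Psi(g_0)\le\sum_{t\text{ linked}}B_t(\ell_t)+O(\varepsilon)D.\tag{29}$$

Start from $\sum_{t\text{ linked}}\tilde B_t(h_{id}-h_{ij})$. In each triple upper-linked to $W$ with its cherry in $A_W$, replace $h_{id}$ by $h_{i_Wd}$. The resulting sum has expectation exactly $\mathbb E\Psi(g_0)$, since the chosen leaves are uniform and independent. By (23), it suffices to show that, for fixed $i\in A_W$ and $d\in J_W$, the affected terms have total Lipschitz constant $O(\xi a_W)$.

This holds for the clipped terms. Among the unclipped terms, take the lowest node $u_t$ and its node $w^+$. The lowest node of $W$ is thin, so the sum of $m_w$ on the path from that node to $w^+$ is $O(\xi a_W^2)$. By (25), the light children along this path contain $O(\xi a_W)$ leaves. The window of $u_t$, if there is one, supplies $O(\xi a_W)$ more. These leaves include every unclipped partner $j$ of $i$, which proves (29).

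**Step 4: a penalty at each cut.** Let $W'$ lie directly below $W$ in a run. Put $R=C_3\xi^2a_W$, with $C_3$ large enough that (26) gives $n_{v_t}-a_{u_t}\le R$ for every bad triple linked to both windows. For $u\in W'\cup W$, let $\chi_u$ be a function of $|n_u-a_W|$ that equals one on $[0,R]$ and then decreases to zero with slope $-c_2f/R$. The small absolute constant $c_2$ is fixed in Step 5. Define
$$X(r)=\sum_{u\in W'}\chi_ub_u\mathbf 1\{g(u)>r\},\qquad X'(r)=\sum_{v\in W}\chi_vb_v\mathbf 1\{g(v)\le r\},$$
and give this cut the penalty
$$2a_{W'}\int_{\mathbb R}\min(X(r),R)\min(X'(r),R)\,dr.$$

On either side of the cut, the nodes of linked bad triples crossing it have $\chi=1$ and total light size at most $R$. Since $B_t(\ell)\ge-2\ell^-$, the penalty covers their negative contribution to $\Psi(g)$. Let $\Omega(g)$ be the sum of all penalties. We have shown that
$$\Psi(g)+\Omega(g)\ge0\quad\text{if $g$ is nondecreasing toward the root in each window.}\tag{30}$$

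We next bound $\mathbb E\Omega(g_0)$. Drop the two minima and make the replacement used for (29). Each leading leaf has at most $|J_{W'}|$ partners, so this costs $O(\varepsilon)D$. What remains is at most $2\sum_t\ell_t^-$, summed over triples whose nodes $u=u_t$ and $v=v_t$ lie in one run, are separated by a cut, and satisfy $n_v-n_u\lesssim\xi^2n_v/f$.

The probability over $U$ that such nodes are separated is $O((n_v-n_u)/(\xi n_v))$. If $\beta_t\ge1/2$, this is $O(\xi/f)$. If $\beta_t<1/2$, then $n_v-n_u\le2Q_u\lesssim\xi^2n_v$, and it is $O(\xi)$. In both cases it is $O(\varepsilon\beta_t)$. Averaging over $U$ as well, (21) gives
$$\mathbb E\Omega(g_0)\lesssim\varepsilon D.\tag{31}$$

**Step 5: symmetrization.** Fix all random choices. Let $g$ minimize $\Psi+\Omega$ among functions with values in a compact interval containing the values of $g_0$. Suppose an edge $e$ of a window $W$, from $u$ to its parent $p$, has $s=g(u)-g(p)>0$. Put $b=b_u$ and $c=b_p$. With probability $c/(b+c)$, replace $g(u)$ by $g(p)$. Otherwise replace $g(p)$ by $g(u)$.

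We measure expected changes in units of $a_Wbc/(b+c)$. The terms of $\Psi$ that change are of three kinds.

- The triples with nodes $u,p$ contribute at most $-(b+c)(\frac34\beta_e+\gamma_e)s$.
- For $d\notin p$, the lower-linked triples with third leaf $d$ and lower node $u$ or $p$ have the same upper value and clipping status. By (28), they contribute at most $-s\big(\beta_ez(p,d)/12+\gamma(u,d)-\gamma(p,d)\big)$.
- For a nonminor pair $\pi\subset A_u$, the triples with cherry $\pi$ and upper node $u$ or $p$ have the same lower value and clipping status. They contribute at most $-\frac s{a_W}\big(\beta_ez(\pi,u)/12+\gamma(\pi,p)-\gamma(\pi,u)\big)$.

There are $a_Wb$ nonminor pairs with MRCA $u$. Hence the $\gamma$ terms sum to $-s$ times the left side of (18), with minor pairs removed and $1/n_u$ replaced by $1/a_W$. The difference associated with a pair $\pi$ is $O(\beta_ez(\pi,u)+\hat\beta_e\hat z(\pi,u))$. By (27) and Lemma 3(b), these two modifications change (18) by $O(\xi K_e)$. Using (27) also for the $\beta_e$ terms, the expected change in $\Psi$ is at most
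$$-s\big(fK_e/48-O(\xi K_e)\big).$$

Only the penalties at the two ends of $W$ can change, and only at levels $r$ between $g(p)$ and $g(u)$. At each such level, the mean change in the relevant $X$ or $X'$ has absolute value at most $\frac{bc}{b+c}|\chi_p-\chi_u|$. Moreover, $|\chi_p-\chi_u|\le c_2fc/R$. By concavity of $\min(\cdot,R)$, the expected increase in $\Omega$ is at most $4c_2fcs$ in our units.

Since $c\le K_e$, the total expected change is negative for $c_2=1/400$ and small $\varepsilon$. This contradicts minimality. Thus $g$ satisfies the condition in (30), and $\Psi(g_0)+\Omega(g_0)\ge0$. Combining this with (29), (31) and Step 2, and averaging over $U$, proves the lemma. ∎

### A.6 Proof of Proposition 1

Put $\Lambda=\sum_t(D_t+\gamma_t\ell_t^-)$ and $\Theta=\sum_t\beta_t\ell_t^-$. By definition, $D_t+\gamma_t\ell_t^-\ge B_t(\ell_t)+\beta_t\ell_t^-/4$. Lemma 5 therefore gives $\Lambda\ge\Theta/4-O(\varepsilon)D$. Since $\gamma_t\ge-2\beta_t$, we also have $\Lambda\ge D-2\Theta$. Adding eight times the first inequality to the second gives $9\Lambda\ge(1-O(\varepsilon))D$.

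By (22) and Lemma 4, $F(T)-\hat F\ge D/10$ for small $\varepsilon$. If $T$ has an incorrect topology, it resolves some triple incorrectly. Then (21) and Lemma 3(b) give
$$F(T)-\hat F\ge c_3f^2/N^2\tag{32}$$
for an absolute constant $c_3>0$.

It remains to remove the assumption that a stationary fit exists. For $0\le\alpha<1$, replace the frequencies $x$ by $\alpha x+(1-\alpha)p$, and call the objective $F^\alpha$. These frequencies are positive and satisfy the hypothesis of the proposition. On the true topology, $F^\alpha$ is strictly convex and coercive in the nonnegative branch lengths. Its minimizer is therefore unique and continuous in $\alpha$.

The set of $\alpha$ for which all fitted lengths are positive is open in $[0,1)$ and contains zero. It is also closed, by the uniform bound in Lemma 3(b). Hence the minimizer is stationary for every $\alpha<1$, and (32) applies.

Since $F^\alpha\ge\alpha F$, every incorrect tree with finite lengths satisfies
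$$F^\alpha(T)\ge\alpha\inf_{\text{true topology}}F+c_3f^2/N^2.$$
Let $\alpha\to1$, and then pass to infinite lengths by continuity. Every tree with an incorrect topology has strictly larger cost than the best tree with the topology of $S_0$. ∎
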